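# A Direct Proof of the Large Deviation Estimates for Predictive Level Crossing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macci and Petrella (2006) proved large deviation principles for posterior distributions, and found the decay rate of predictive level crossing probabilities, when the sufficient statistics converge. Their models are the Brownian motion and the compound Poisson process with negative drift, whose jumps are either bounded or exponential with rate proportional to the intensity. We give a short proof of these results which invokes no large deviation theorem. The finite dimensional parameters may have any prior of full support, while an unknown law of bounded jumps has a Dirichlet process prior. We correct some misprints in the statements, and also the rate function when an observed jump lies outside the support of the Dirichlet base measure.

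*AMS subject classification.* Primary 62C10, 60F10.

*Keywords and phrases.* Large deviations, Laplace's method, Dirichlet process, level crossing probabilities.

## 1 Introduction

Let $(Z_t^\theta)$ be a real valued process with $Z_0^\theta=0$ and unknown parameter $\theta\in\Theta$, and let $p(Q,\theta)$ be the probability that it ever reaches the level $Q>0$. In risk theory this is a ruin probability. If $\pi_n$ is the posterior distribution after $n$ observations, its Bayesian estimate is the *predictive level crossing probability* $\int p(Q,\theta)\,\pi_n(d\theta)$.

The main result of Macci and Petrella (2006), hereafter MP, concerns Brownian motions and compound Poisson processes, observed along a data sequence whose sufficient statistics converge. It has two parts. First, $(\pi_n)$ satisfies the large deviation principle (LDP) with a rate function $I$ given by a relative entropy. Second, for every $q>0$,

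$$
\lim_{n\to\infty}\frac1n\log\int p(nq,\theta)\,\pi_n(d\theta)
=\lim_{n\to\infty}\frac1n\log\int p(q,\theta(n))\,\pi_n(d\theta)
=-\inf_{\theta\in\Theta}\{qw(\theta)+I(\theta)\}. \tag{1.1}
$$

Here $w(\theta)=\sup\{\gamma\ge0:\mathbb E\,e^{\gamma Z_1^\theta}\le1\}$, and $\theta(n)$ is the parameter of the slow Markov walk limit (Asmussen and Nielsen, 1995). MP state this model by model and summarize it in their formula (5.1). Propositions 3.1, 4.1 and 4.2 below give the precise hypotheses and cover all their models.

The proof in MP combines the Gärtner–Ellis theorem, a lemma on mixtures, the product rule for LDPs and Varadhan's lemma. In the hardest case, where the jump law is unknown, it also quotes the LDP for Dirichlet posteriors of Ganesh and O'Connell (2000). We replace these tools by two observations.

1. In the finite dimensional models the log-likelihood is affine in the sufficient statistic. This gives one bound in Laplace's method, uniformly in $\theta$, and Fatou's lemma gives the other.
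2. A finite partition turns the Dirichlet posterior into a model of the same kind, whose rate function is *exactly* the restriction of $I$ to a simplex of measures. Jensen's inequality and uniform continuity then remove the partition.

Apart from textbook facts on weak convergence and relative entropy, we use only Ferguson's (1973) formula for the posterior and the classical Lundberg bounds.

Several ingredients have earlier sources. Special cases of (1.1) are in Macci (2004). Posterior LDPs for non-conjugate priors were proved by Ganesh and O'Connell (1999) for finite sample spaces and by Macci and Piccioni (2023) for exponential families, so we claim no novelty for that generality. The Fatou argument is standard in the theory of posterior consistency (Schwartz, 1965; Shalizi, 2009, Lemma 3). The passage from Laplace integrals to the LDP is due to Bryc (1990); see also Dupuis and Ellis (1997).

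The use of partitions for Dirichlet posteriors comes from Ganesh and O'Connell (2000). Among later treatments, Perrault (2025) obtains the finite dimensional LDP from Gamma variables by contraction. Feng (2021), for the annealed problem, uses local estimates and the representation of relative entropy as a supremum over partitions. Neither step is needed here. Our contribution is the short route to the whole of the result of MP.

Section 2 contains three general lemmas. The Brownian motion is treated in section 3 and the compound Poisson process in section 4. Section 5 compares our statements with the printed ones.

## 2 Preliminaries

### 2.1. Preliminaries on large deviations

Let $(\pi_n)$ be probability measures on a metric space $\Theta$. A function $I:\Theta\to[0,\infty]$ is a *good rate function* if the sets $\{I\le b\}$, $b<\infty$, are compact. The LDP consists of the bounds

$$
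\liminf_n\frac1n\log\pi_n(G)\ge-\inf_GI\quad(G\text{ open}),\qquad
\limsup_n\frac1n\log\pi_n(F)\le-\inf_FI\quad(F\text{ closed}).
$$

For measurable $\Phi:\Theta\to[0,\infty]$ put

$$
L_n(\Phi)=-\frac1n\log\int e^{-n\Phi}\,d\pi_n,\qquad L(\Phi)=\inf_\Theta(\Phi+I).
$$

Both are nondecreasing in $\Phi$. We say that the *Laplace principle* holds with rate $I$ if $L_n(\Phi)\to L(\Phi)$ for every continuous $\Phi:\Theta\to[0,\infty]$, the value $\infty$ being allowed.

**Lemma 2.1.** *The Laplace principle with a good rate function implies the LDP.*

**Proof.** Let $d$ be the metric. For an open set $G\ne\Theta$ take $\Phi=\varepsilon/d(\cdot,G^c)$. Then $e^{-n\Phi}\le1_G$, and $L(\Phi)\le I(\theta)+\varepsilon/d(\theta,G^c)$ for each $\theta\in G$. Let $\varepsilon\downarrow0$.

For a closed set $F\neq\emptyset$ take $\Phi=Kd(\cdot,F)$, so that $1_F\le e^{-n\Phi}$. If $b<\inf_FI$, the compact set $\{I\le b\}$ is at positive distance from $F$. Hence $L(\Phi)\ge b$ for large $K$. □

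The relative entropy is $H(\nu|\nu')=\int\log(d\nu/d\nu')\,d\nu$ if $\nu\ll\nu'$, and $\infty$ otherwise. It is weakly lower semicontinuous (Dupuis and Ellis, 1997, Lemma 1.4.3). We also use the function $\varphi(u)=u-1-\log u$, which is nonnegative and has compact level sets in $(0,\infty)$, and the identity

$$
au-b\log u=b\,\varphi(au/b)+b\bigl(1+\log(a/b)\bigr)\qquad(a,b,u>0). \tag{2.1}
$$

For Gamma and Poisson laws, $H(G_{b,\hat u}|G_{b,u})=b\,\varphi(u/\hat u)$ and $H(P_{\hat u}|P_u)=\hat u\,\varphi(u/\hat u)$. These formulas translate our rate functions into the notation of MP.

### 2.2. The role of the prior distribution

A prior has *full support* if it charges every nonempty open set. The finite mixtures of Normal, Gamma and Normal-Gamma laws used in MP have this property, and nothing else about them is needed.

**Lemma 2.2.** *Let $\pi$ be a probability measure of full support on $\Theta$. Let $E$ be $\mathbb R^k$ or $[0,\infty)^k$, and let $s_n\to\hat s$ in $E$. Suppose that $h:E\times\Theta\to\mathbb R$ is affine in $s$, continuous in $\theta$, and bounded below on $V\times\Theta$ for some neighbourhood $V$ of $\hat s$ in $E$. Then the probability measures*

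$$
\pi_n(d\theta)\propto e^{-nh(s_n,\theta)}\,\pi(d\theta)
$$

*satisfy the Laplace principle with rate $I=h(\hat s,\cdot)-\inf h(\hat s,\cdot)$.*

**Proof.** After adding a constant, $h\ge0$ on $V\times\Theta$. Put $g_n=\Phi+h(s_n,\cdot)$ and $g=\Phi+h(\hat s,\cdot)$. We show that

$$
-\frac1n\log\int e^{-ng_n}\,d\pi\to\inf g. \tag{2.2}
$$

Subtracting the case $\Phi=0$ then proves the lemma.

If $b>\inf g$, the open set $\{g<b\}$ has positive mass, and on it $e^{n(b-g_n)}\to\infty$. By Fatou's lemma $\int e^{n(b-g_n)}d\pi\to\infty$, so the upper limit in (2.2) is at most $b$.

Now fix $\varepsilon\in(0,1)$ and write $s_n=(1-\varepsilon)\hat s+\varepsilon\tilde s_n$. Then $\tilde s_n\to\hat s$, and $\tilde s_n\in V$ for large $n$. (If $E=[0,\infty)^k$ and $\hat s_j=0$, then $\tilde s_{n,j}=s_{n,j}/\varepsilon\ge0$.) Since $h$ is affine and $h(\tilde s_n,\cdot)\ge0$, we get $g_n\ge(1-\varepsilon)g$ on all of $\Theta$. So the lower limit is at least $(1-\varepsilon)\inf g$. □

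### 2.3. Level crossing probabilities

The parameter $\theta(n)$ divides the variance of a Brownian motion by $n$. For a compound Poisson process it multiplies the intensity by $n$ and divides the jumps by $n$. In both cases $(Z^{\theta(n)}_t)$ has the law of $(Z^\theta_{nt}/n)$, so

$$
p(q,\theta(n))=p(nq,\theta).
$$

Thus the two integrals in (1.1) are equal for every $n$.

We recall the following classical facts (Asmussen, 1987; Embrechts et al., 1997):

$$
\begin{array}{ll}
p(Q,\theta)=e^{-wQ} & \text{for Brownian motion,}\\
e^{-w(Q+M)}\le p(Q,\theta)\le e^{-wQ} & \text{for jumps in }[0,M],\\
p(Q,\theta)=(1-w/\beta)\,e^{-wQ} & \text{for exponential jumps of rate }\beta.
\end{array}\tag{2.3}
$$

For $0<w<\infty$ they come from stopping the martingale $e^{wZ_t}$ at the crossing time, where the overshoot is respectively zero, at most $M$, or exponential. If $w=0$ then $p=1$. If $w=\infty$, the jumps vanish and $p=0$.

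**Lemma 2.3.** *Assume that the Laplace principle holds, that $w:\Theta\to[0,\infty]$ is continuous, and that there are constants $C>0$ and $M\geq0$ such that*

$$
Ce^{-w(\theta)(Q+M)}\le p(Q,\theta)\le e^{-w(\theta)Q}\qquad(\theta\in\Theta,\ Q>0).
$$

*Then (1.1) holds for every $q>0$.*

**Proof.** Fix $\varepsilon>0$. As soon as $M\le\varepsilon nq$,

$$
L_n(qw)\le-\frac1n\log\int p(nq,\theta)\,\pi_n(d\theta)\le L_n\bigl((1+\varepsilon)qw\bigr)-\frac{\log C}{n}.
$$

The left side tends to $L(qw)$. The right side tends to $L((1+\varepsilon)qw)\le(1+\varepsilon)L(qw)$. □

## 3 Bayesian Analysis for Brownian Motion

Consider a $d$-variate Brownian motion with drift $m$ and precision matrix $rR$, where $R$ is known and $r>0$. Write $|y|^2=y'Ry$. The data are the increments $X_i=Z_i-Z_{i-1}$, $i\le n$, with mean $\overline X_n$. There are three cases, in which $\hat m\in\mathbb R^d$ and $\hat r>0$.

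| Unknown parameter | Assumption on the data | $I$ |
|---|---|---|
| $m\in\mathbb R^d$ (with $r=1$) | $\overline X_n\to\hat m$ | $\frac12\lvert m-\hat m\rvert^2$ |
| $r\in(0,\infty)$ | $\frac1n\sum_i\lvert X_i-m\rvert^2\to d/\hat r$ | $\frac d2\varphi(r/\hat r)$ |
| $(m,r)\in\mathbb R^d\times(0,\infty)$ | $\overline X_n\to\hat m$ and $\frac1n\sum_i\lvert X_i-\overline X_n\rvert^2\to d/\hat r$ | $\frac d2\varphi(r/\hat r)+\frac r2\lvert m-\hat m\rvert^2$ |

**Proposition 3.1.** *In each case, for any prior of full support, $(\pi_n)$ satisfies the LDP with the good rate function $I$. In the third case the marginal posteriors of $r$ satisfy the LDP with good rate function $\frac d2\varphi(r/\hat r)$. If $d=1$, then (1.1) holds in all three cases for every $q>0$.*

**Proof.** Up to a factor free of $\theta$, the likelihood is $e^{-nh(s_n,\theta)}$, where respectively

$$
\begin{aligned}
h(x,m)&=\tfrac12|m-x|^2-\tfrac12|x|^2, & s_n&=\overline X_n,\\
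h(v,r)&=\tfrac12vr-\tfrac d2\log r, & s_n&=\tfrac1n\textstyle\sum_i|X_i-m|^2,\\
h((x,v),(m,r))&=\tfrac r2|m-x|^2+\tfrac r2(v-|x|^2)-\tfrac d2\log r, & s_n&=\bigl(\overline X_n,\tfrac1n\textstyle\sum_i|X_i|^2\bigr).
\end{aligned}
$$

The terms $|x|^2$ cancel, so each $h$ is affine in $s$. In the third case $v-|x|^2$ equals $d/\hat r>0$ at $\hat s$. By (2.1), each $h$ is bounded below for $s$ near $\hat s$, and $h(\hat s,\cdot)-\inf h(\hat s,\cdot)$ is the function in the table, whose level sets are compact.

Lemmas 2.2 and 2.1 give the LDP. For the marginal, take $\Phi$ to depend on $r$ alone and minimize $I$ over $m$. If $d=1$, then $w=\max\{0,-2mrR\}$ is continuous, and Lemma 2.3 applies by (2.3). □

## 4 Bayesian Analysis for Compound Poisson Process

Let $Z_t=\sum_{i\le N_t}B_i-ct$, where $c>0$ is known. The Poisson process $(N_t)$ has intensity $\lambda$ and interarrival times $T_i$. The jumps $B_i\ge0$ are i.i.d. with law $\ell$ and independent of $(N_t)$. Sample means are written $\overline T_n$ and $\overline B_n$. For a compact set $S$, let $M_1(S)$ be the compact space of probability measures on $S$ with the weak topology.

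### 4.1. Bounded jumps with unknown law

The data are $(B_i,T_i)$, $i\le n$, with $B_i\in[0,M]$. The prior on $(\lambda,\ell)$ is $\rho\otimes D_\mu$. Here $\rho$ has full support on $(0,\infty)$, and $D_\mu$ is the Dirichlet process whose parameter is a finite nonzero measure $\mu$ on $[0,M]$. By Ferguson (1973) the posterior is

$$
\pi_n=\rho_n\otimes D_{\mu_n},\qquad \rho_n(d\lambda)\propto\lambda^ne^{-n\overline T_n\lambda}\rho(d\lambda),\qquad\mu_n=\mu+\sum_{i\le n}\delta_{B_i}.
$$

We assume that

$$
\overline T_n\to1/\hat\lambda\in(0,\infty),\qquad\frac1n\sum_{i\le n}\delta_{B_i}\to\hat\ell\ \text{ weakly}. \tag{4.1}
$$

Let $S$ be the closure of $\operatorname{supp}\mu\cup\{B_1,B_2,\dots\}$. If the observed jumps lie in $\operatorname{supp}\mu$, then $M_1(S)$ is the support of $D_\mu$ (Ghosal and van der Vaart, 2017, Chapter 4), which is the set appearing in MP. In every case $\hat\ell\in M_1(S)$, and $\pi_n$ is carried by $\Theta=(0,\infty)\times M_1(S)$. On $\Theta$ define the good rate function

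$$
I(\lambda,\ell)=J(\lambda)+H(\hat\ell|\ell),\qquad J(\lambda)=\varphi(\lambda/\hat\lambda).
$$

**Lemma 4.1.** *Under (4.1), $(\pi_n)$ satisfies the Laplace principle with rate $I$.*

**Proof.** *Step 1: a finite partition.* Given $\delta>0$, cut $[0,M]$ into finitely many intervals of length less than $\delta$. As cut points avoid the atoms of $\hat\ell$ and the points of $S$ that are isolated from one side; both sets are countable. Let $A_1,\dots,A_k$ be the nonempty intersections of these intervals with $S$. Any interval that meets $S$ does so in its interior relative to $[0,M]$. Hence there is an $n_0$ with $\mu_{n_0}(A_j)>0$ for all $j$.

Put $x(\ell)=(\ell(A_1),\dots,\ell(A_k))$ and $\hat x=x(\hat\ell)$. For $n\ge n_0$, the law of $x$ under $D_{\mu_n}$ is Dirichlet with parameters $\mu_n(A_j)$. Its density with respect to the law at time $n_0$ is proportional to $\prod_jx_j^{ns_{n,j}}$, where

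$$
s_{n,j}=\frac{\mu_n(A_j)-\mu_{n_0}(A_j)}{n}\to\hat x_j
$$

by (4.1) and the choice of cut points. So Lemma 2.2 applies to the law of $(\lambda,x)$ on the product of $(0,\infty)$ and the open simplex, with $E=[0,\infty)^{k+1}$, $s_{n,0}=\overline T_n$ and

$$
h=s_0\lambda-\log\lambda-\sum_{j=1}^ks_j\log x_j.
$$

Indeed the first two terms are bounded below near $\hat s$ by (2.1), and the last is nonnegative. The resulting rate is $J(\lambda)+\sum_j\hat x_j\log(\hat x_j/x_j)$, where terms with $\hat x_j=0$ are omitted.

Let $\nu_j=\hat\ell(\cdot\,|A_j)$ if $\hat x_j>0$, and let $\nu_j$ be any point mass in $A_j$ otherwise. For $x$ in the closed simplex put $\ell_x=\sum_jx_j\nu_j$, and define $P(\lambda,\ell)=(\lambda,\ell_{x(\ell)})$. Then

$$
H(\hat\ell|\ell_x)=\sum_j\hat x_j\log(\hat x_j/x_j),
$$

so the rate just found is $I(\lambda,\ell_x)$. Jensen's inequality on each $A_j$ gives $I\circ P\le I$. For continuous $\Psi:\Theta\to[0,\infty]$, the function $(\Psi+I)(\lambda,\ell_x)$ is continuous on the closed simplex, so including the boundary does not change its infimum. We have proved

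$$
L_n(\Psi\circ P)\to\inf_\Theta\,(\Psi+I)\circ P. \tag{4.2}
$$

*Step 2: removing the partition.* Let $\Phi$ be continuous with $0\le\Phi\le K<\infty$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon(1+J)\le\varepsilon(1+I)$. For small $\delta$,

$$
|\Phi\circ P-\Phi|\le\eta\quad\text{on }\Theta. \tag{4.3}
$$

This is trivial where $J>K/\varepsilon$. On the compact set $\{J\le K/\varepsilon\}\times M_1(S)$ it follows from uniform continuity. Indeed $P$ fixes $\lambda$ and moves $\ell$ by at most $\delta$ in the Wasserstein distance, which metrizes $M_1(S)$.

As $\eta\circ P=\eta$, we obtain $(\Phi-\eta)^+\circ P\le\Phi\le(\Phi+\eta)\circ P$. Applying (4.2) to these two bounds,

$$
\begin{aligned}
\liminf_nL_n(\Phi)&\ge\inf(\Phi-\eta+I)\ge(1-\varepsilon)L(\Phi)-\varepsilon,\\
\limsup_nL_n(\Phi)&\le\inf(\Phi+2\eta+I)\le(1+2\varepsilon)L(\Phi)+2\varepsilon.
\end{aligned}
$$

The second line uses (4.3) and $I\circ P\le I$. Letting $\varepsilon\downarrow0$ gives $L_n(\Phi)\to L(\Phi)$.

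For unbounded $\Phi$, note that $L_n(\Phi\wedge K)$ differs from $L_n(\Phi)\wedge K$ by at most $(\log2)/n$. Also $L(\Phi\wedge K)=L(\Phi)\wedge K$, because $\inf I=0$. Hence $L_n(\Phi)\wedge K\to L(\Phi)\wedge K$ for every $K$. □

**Lemma 4.2.** *The function $w:(0,\infty)\times M_1([0,M])\to[0,\infty]$ is continuous.*

**Proof.** For $\gamma>0$ put

$$
f_\gamma(\lambda,\ell)=\frac1\gamma\log\mathbb E\,e^{\gamma Z_1}=\lambda\int\frac{e^{\gamma y}-1}{\gamma}\,\ell(dy)-c.
$$

This is continuous in $(\lambda,\ell)$ and in $\gamma$. It is strictly increasing in $\gamma$ unless $\ell=\delta_0$, in which case it equals $-c$. Therefore $\{w>\gamma\}=\{f_\gamma<0\}$ and $\{w<\gamma\}=\{f_\gamma>0\}$, and these sets are open. □

**Proposition 4.1.** *Under (4.1), for the prior $\rho\otimes D_\mu$ above, $(\pi_n)$ satisfies the LDP on $(0,\infty)\times M_1(S)$ with good rate function $I$, and (1.1) holds for every $q>0$.*

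**Proof.** By Lemmas 4.1 and 4.2 and (2.3), the hypotheses of Lemmas 2.1 and 2.3 hold. □

### 4.2. Bounded jumps with known law, and exponential jumps

In the remaining cases only $\lambda\in(0,\infty)$ is unknown. Below, $\hat\lambda>0$, and $\kappa>0$ is known.

| Jump law | Data, $i\le n$ | Assumption $s_n\to\hat s$ | $h(s,\lambda)$ | $I$ |
|---|---|---|---|---|
| known, on $[0,M]$ | $T_i$ | $\overline T_n\to1/\hat\lambda$ | $s\lambda-\log\lambda$ | $\varphi(\lambda/\hat\lambda)$ |
| known, on $[0,M]$ | $N_i-N_{i-1}$ | $N_n/n\to\hat\lambda$ | $\lambda-s\log\lambda$ | $\hat\lambda\,\varphi(\lambda/\hat\lambda)$ |
| exponential, rate $\kappa\lambda$ | $(B_i,T_i)$ | $\kappa\overline B_n+\overline T_n\to2/\hat\lambda$ | $s\lambda-2\log\lambda$ | $2\varphi(\lambda/\hat\lambda)$ |

**Proposition 4.2.** *In each case, for any prior of full support, $(\pi_n)$ satisfies the LDP with the good rate function $I$, and (1.1) holds for every $q>0$.*

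**Proof.** The likelihood is proportional to $e^{-nh(s_n,\lambda)}$. By (2.1), Lemma 2.2 applies with the stated rate, and Lemma 2.1 gives the LDP. In the first two cases the remaining hypotheses of Lemma 2.3 follow from Lemma 4.2 and (2.3). In the third, $w=\lambda\max\{\kappa-1/c,0\}$ is continuous, and (2.3) reads $p(Q,\lambda)=\min\{1,1/(\kappa c)\}\,e^{-wQ}$. □

## 5 Concluding Remarks

*Correspondence with MP.* Proposition 3.1 contains their Lemmas 3.1–3.2 and Propositions 3.1–3.3. Proposition 4.1 gives their Lemma 4.1 and Proposition 4.1. Proposition 4.2 contains the results of their subsections 4.2 and 4.3. MP state some LDPs on a larger space, with $I=\infty$ outside $\Theta$. That form follows by intersecting open and closed sets with $\Theta$.

*Misprints.* For precision $r$, the Brownian exponent is $\max\{0,-2mr\}$, whereas their (3.1) has $r^{-1}$ in place of $r$. In their subsections 3.2 and 3.3 the mean squares should converge to $d/\hat\theta$, as their computation requires, and not to $d/(2\hat\theta)$. In the supremum preceding their Proposition 3.2, $w$ should be evaluated at $\theta$ rather than $\hat\theta$.

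*The set $S$.* If the jumps are sampled from a law in the support of $D_\mu$, then almost surely $S=\operatorname{supp}\mu$, and Proposition 4.1 is the statement of MP. For arbitrary data the enlargement to $S$ is necessary. Take $M=2$, $\mu=\delta_1$, $B_1=2$ and $B_i=1$ for $i\ge2$. Then $\hat\ell=\delta_1$ is the only point of the support of $D_\mu$. Yet $\ell(\{2\})$ has a Beta$(1,n)$ posterior, so the closed set $\{\ell(\{2\})\ge1/2\}$ has probability $2^{-n}$, and the rate on it is not infinite.

The limit (1.1) can change as well. In the same example take $\hat\lambda=1$ and $c>2$. The infimum restricted to $\ell=\delta_1$ tends to $\varphi(c)$ as $q\to\infty$. On the other hand, $\ell=(1-u)\delta_1+u\delta_2$ and $\lambda=c/(1+u)$ give $w=0$ and $I=\varphi(c/(1+u))-\log(1-u)$, which is less than $\varphi(c)$ for small $u>0$.

*Exponential jumps with a free rate.* MP impose $\beta=\kappa\lambda$ because their lower bound needs the factor $a=1-w/\beta=\min\{1,\lambda/(\beta c)\}$ in (2.3) to be bounded away from zero. This restriction can be dropped. Let the prior $\pi$ on $(\lambda,\beta)$ have full support in $(0,\infty)^2$, and let $\overline T_n\to1/\hat\lambda$ and $\overline B_n\to1/\hat\beta$, both limits being positive and finite. Here $h=s_1\lambda-\log\lambda+s_2\beta-\log\beta$, the function $w=\max\{\beta-\lambda/c,0\}$ is continuous, and

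$$
\int p(nq,\theta)\,\pi_n(d\theta)=\frac{\int e^{-n(qw+h(s_n,\cdot))}\,a\,d\pi}{\int e^{-nh(s_n,\cdot)}\,d\pi}.
$$

The measure $a\,d\pi$ is finite and has full support. So (2.2) applies to both integrals, and gives (1.1) with $I=\varphi(\lambda/\hat\lambda)+\varphi(\beta/\hat\beta)$.

## References

Asmussen, S. (1987). *Applied Probability and Queues.* Wiley, New York.

Asmussen, S. and Nielsen, H.M. (1995). Ruin probabilities via local adjustment coefficients. *J. Appl. Probab.*, **32**, 736–755.

Bryc, W. (1990). Large deviations by the asymptotic value method. In *Diffusion Processes and Related Problems in Analysis, Vol. I* (M. Pinsky, ed.), 447–472. Birkhäuser, Boston.

Dupuis, P. and Ellis, R.S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

Embrechts, P., Klüppelberg, C. and Mikosch, T. (1997). *Modelling Extremal Events.* Springer, Berlin.

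Feng, S. (2021). Large deviations for randomly weighted sums of random measures. arXiv:2106.12493.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230.

Ganesh, A. and O'Connell, N. (1999). An inverse of Sanov's theorem. *Statist. Probab. Lett.*, **42**, 201–206.

Ganesh, A. and O'Connell, N. (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli*, **6**, 1021–1034.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press, Cambridge.

Macci, C. (2004). Large deviations estimates for some level crossing probabilities in Bayesian setting. *Rend. Sem. Mat. Univ. Pol. Torino*, **62**, 179–188.

Macci, C. and Petrella, L. (2006). Mixtures of conjugate prior distributions and large deviations for level crossing probabilities. *Sankhyā*, **68**, 61–89.

Macci, C. and Piccioni, M. (2023). An inverse Sanov theorem for exponential families. *J. Statist. Plann. Inference*, **224**, 54–68.

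Perrault, P. (2025). Perturbed Kullback–Leibler deviation bounds for Dirichlet processes. arXiv:2503.17255.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, **4**, 10–26.

Shalizi, C.R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.*, **3**, 1039–1074.
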